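\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Lt}{\tilde{\mathcal{L}}}

\begin{document}
\title{An Elementary Convergence Proof for Distributed Nonsmooth
Primal-Dual Dynamics with Coupled Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Liang, Zeng and Hong that their distributed projected subgradient dynamics is stable and converges to a saddle point of a modified Lagrangian function. The proof rests on one observation: if the distance from a trajectory to a test point has a limit, then every cluster point satisfies the saddle inequality against that test point. Applying this twice proves the theorem under its original assumptions, with no invariance principle and no monotone operator theory. It also closes a gap in the original argument. Existence of solutions and the $O(1/t)$ rate follow from the same basic inequality.
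\end{abstract}

\section{Introduction}

In many network optimization problems, agents with private costs share a constraint that none of them can evaluate alone. Liang, Zeng and Hong \cite{LZH} handled such constraints by giving each agent its own multiplier and penalizing disagreement between neighbors. Their main result \cite[Theorem 4.3]{LZH} says that the resulting primal-dual dynamics is stable and that each trajectory tends to a single saddle point. The data may be nonsmooth, the costs are only strictly convex, and the optimal multiplier need not be unique.

The difficulty lies in the multipliers. The distance to a saddle point is nonincreasing, but the standard bound on its derivative also vanishes at points whose multipliers are not optimal. The proof in \cite{LZH} identifies the zero set of this bound with the set of saddle points, which fails already for two agents with quadratic costs (Example \ref{ex:gap}). A further argument is therefore needed.

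Such arguments exist in the theory of saddle-point dynamics, which goes back to \cite{AHU}. Nonsmooth dynamics were studied by Venets \cite{Venets}, using monotone operators and Lyapunov functions, and by Fl{\aa}m and Ben-Israel \cite{Flam}. The closest work is that of Goebel \cite{Goebel}, which obtains convergence to a point under strict convexity in one variable from maximal monotonicity \cite{Rockafellar,Brezis} and an invariance argument; see also the account in \cite{Hauswirth}. For smooth data, \cite{CMC,YLM} use an invariance principle for Carath\'eodory solutions, which requires well-posedness and invariance of limit sets. The recent infinite-dimensional analysis \cite{Iftime} also combines maximal monotonicity with LaSalle's principle. Direct energy estimates give convergence in \cite{Niederlander}, but for smooth strongly convex costs and linear equality constraints.

The purpose of this note is to simplify the proof; the conclusion is not new. We work on a single trajectory with a single inequality, and replace the invariance machinery by a short calculus lemma. The ingredients have familiar sources. The inequality is standard and appears in \cite[(17)]{LZH}. The lemma is a one-sided variant of Barbalat's argument \cite{Barbalat}. Examining the zero set of a Lyapunov derivative through auxiliary functions is Matrosov's idea \cite{Matrosov}, and the last step is the usual Fej\'er--Opial argument \cite{Opial}. What we add is the observation that distances to suitable test points, most of them not saddle points, do all the remaining work.

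Section II recalls some convex analysis and Section III states the problem. Section IV contains the proofs, Section V gives two examples, and Section VI concludes.

{\em Notations}: We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the $\ell_1$-norm and $\R^n_+$ for the nonnegative orthant. Vector inequalities are componentwise. The vector $\mathbf{1}\otimes\nu$ consists of $N$ copies of $\nu$. For a point $w$, let $V_w(z)\triangleq\frac12\|z-w\|^2$.

\section{Preliminaries}

Let $C\subset\R^n$ be closed and convex, let $P_C$ be the nearest-point projection onto $C$, and let $z\in C$. The {\em tangent cone} $\mathcal{T}_C(z)$ is the closure of $\{s(w-z)\mid s\ge0,\ w\in C\}$, and the {\em normal cone} is
\[
\mathcal{N}_C(z)\triangleq\{u\mid u^T(w-z)\le0\text{ for all }w\in C\}.
\]
We put $\Pi_C(z,v)\triangleq P_{\mathcal{T}_C(z)}(v)$, applied elementwise when $v$ is replaced by a set. The {\em subdifferential} $\partial\psi(z)$ of a convex function $\psi$ consists of all $u$ such that $u^T(w-z)\le\psi(w)-\psi(z)$ for every $w$ in the domain of $\psi$.

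We use the following textbook facts \cite{HUL}.

\begin{lemma}\label{lem:convex}
Let $\psi$ be finite and convex on an open convex set containing $C$.
\begin{enumerate}
\item $p=\Pi_C(z,v)$ if and only if $p\in\mathcal{T}_C(z)$, $v-p\in\mathcal{N}_C(z)$ and $p^T(v-p)=0$.
\item $z$ minimizes $\psi$ over $C$ if and only if $0\in\partial\psi(z)+\mathcal{N}_C(z)$.
\item $P_C$ is nonexpansive, and $\partial\psi$ has nonempty values and is bounded on compact subsets of $C$.
\end{enumerate}
\end{lemma}

A {\em solution} of $\dot z\in\Pi_C(z,\mathcal{F}(z))$ is a locally absolutely continuous curve $z:[0,+\infty)\to C$ that satisfies the inclusion almost everywhere. Its {\em cluster points} are the limits of sequences $z(t_k)$ with $t_k\to+\infty$.

\section{Problem Formulation}

The agents $1,\dots,N$ are the nodes of a graph $\mathcal{G}$, and $\mathcal{N}_i$ is the set of neighbors of agent $i$. Agent $i$ chooses $x_i\in\Omega_i\subset\R^{n_i}$ and knows a cost $f_i$ and an $\R^M$-valued constraint function $g_i$. With $x=(x_1,\dots,x_N)$ and $\Omega\triangleq\prod_i\Omega_i$, the problem is
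\begin{equation}\label{eq:problem}
\min_{x\in\Omega}\ f(x)\triangleq\sum_{i=1}^Nf_i(x_i)
\quad\text{s.t.}\quad g(x)\triangleq\sum_{i=1}^Ng_i(x_i)\le0.
\end{equation}
We adopt the hypotheses of \cite{LZH}, including the condition on the penalty parameter from \cite[Lemma 4.2]{LZH}. They are in force throughout.

\begin{assumption}\label{assum}
~
\begin{enumerate}
\item (Convexity) Each $\Omega_i$ is compact and convex. On a neighborhood of $\Omega_i$, the function $f_i$ is strictly convex, the components of $g_i$ are convex, and all are locally Lipschitz.
\item (Slater's condition) Some $x^\circ$ in the relative interior of $\Omega$ satisfies $g(x^\circ)<0$.
\item (Network) $\mathcal{G}$ is undirected and connected.
\item (Penalty) $K>\sqrt N K_0$, where $K_0\triangleq\max_{x\in\Omega}\|(g_1(x_1),\dots,g_N(x_N))\|$.
\end{enumerate}
\end{assumption}

\section{Main Results}

We first describe the saddle points and the algorithm, and then treat existence, convergence and the rate. Theorems \ref{thm:saddle}--\ref{thm:rate} cover Theorems 4.1--4.4 of \cite{LZH}. The main one is Theorem \ref{thm:convergence}, and its proof does not use the existence theorem.

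\subsection{Lagrangian Function and Distributed Algorithm}

The Lagrangian function of \eqref{eq:problem} is $\Lo(x,\nu)\triangleq f(x)+\nu^Tg(x)$ on $\Omega\times\R^M_+$. A pair $(x,\nu)$ is a {\em saddle point} of $\Lo$ if $x$ minimizes $\Lo(\cdot,\nu)$ and $\nu$ maximizes $\Lo(x,\cdot)$. Equivalently, $\Lo(x,\eta)\le\Lo(y,\nu)$ for all $y\in\Omega$ and $\eta\ge0$. For completeness we include the classical proof that one exists.

\begin{lemma}\label{lem:slater}
Problem \eqref{eq:problem} has a unique solution $x^*$. The function $\Lo$ has a saddle point, and every saddle point has primal part $x^*$.
\end{lemma}

\begin{IEEEproof}
Compactness and strict convexity give a unique $x^*$. The convex set
\[
\{(r,u)\mid r>f(y)-f(x^*)\text{ and }u>g(y)\text{ for some }y\in\Omega\}
\]
misses the origin, so by separation there is $(\alpha,\beta)\ne0$ with $\alpha r+\beta^Tu\ge0$ on it. Hence $(\alpha,\beta)\ge0$ and $\alpha(f(y)-f(x^*))+\beta^Tg(y)\ge0$ on $\Omega$. Taking $y=x^\circ$ shows that $\alpha>0$. Thus $\Lo(x^*,\eta)\le f(x^*)\le\Lo(y,\beta/\alpha)$ for all $y\in\Omega$ and $\eta\ge0$, and $(x^*,\beta/\alpha)$ is a saddle point.

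Any saddle point $(x,\nu)$ satisfies $\Lo(x,\eta)\le\Lo(x^*,\nu)\le f(x^*)$ for all $\eta\ge0$. This forces $g(x)\le0$ and $f(x)\le f(x^*)$, so $x=x^*$.
\end{IEEEproof}

Let $\lambda=(\lambda_1,\dots,\lambda_N)$ collect the local multipliers $\lambda_i\in\R^M_+$, and let $Z\triangleq\Omega\times\R^{MN}_+$. The modified Lagrangian function of \cite{LZH} is
\[
\Lt(x,\lambda)\triangleq f(x)+\sum_{i=1}^N\lambda_i^Tg_i(x_i)-K\phi(\lambda),
\qquad
\phi(\lambda)\triangleq\frac12\sum_{i=1}^N\sum_{j\in\mathcal{N}_i}|\lambda_i-\lambda_j|.
\]
Note that $\Lt(x,\mathbf{1}\otimes\nu)=\Lo(x,\nu)$. With $z=(x,\lambda)$, the algorithm \cite[(14)]{LZH} is
\begin{equation}\label{eq:algorithm}
\dot z\in\Pi_Z(z,\mathcal{F}(z)),\qquad
\mathcal{F}(z)\triangleq\big(-\partial_x\Lt(x,\lambda)\big)\times
\big(-\partial_\lambda(-\Lt)(x,\lambda)\big).
\end{equation}
For agent $i$, it reads
\begin{equation}\label{eq:local}
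\dot x_i\in\Pi_{\Omega_i}\big(x_i,-\partial f_i(x_i)-\partial g_i(x_i)\lambda_i\big),
\qquad
\dot\lambda_i=\Pi_{\R^M_+}\Big(\lambda_i,\ g_i(x_i)-K\sum_{j\in\mathcal{N}_i}s_{ij}\Big),
\end{equation}
where $s_{ij}=-s_{ji}$ is a subgradient of $|\cdot|$ at $\lambda_i-\lambda_j$.

For a state $z=(x,\lambda)\in Z$ and a {\em test point} $w=(y,\mu)\in Z$, define
\[
\Delta(w,z)\triangleq\Lt(y,\lambda)-\Lt(x,\mu).
\]
The following properties are immediate from the definitions.
\begin{itemize}
\item $\Delta$ is continuous, and $\Delta(w,z)=-\Delta(z,w)$.
\item $z$ is a saddle point of $\Lt$ on $Z$ if and only if $\Delta(w,z)\ge0$ for all $w\in Z$.
\item $\Delta(\cdot,z)$ is convex on a neighborhood of $Z$, and its subdifferential at $z$ is $-\mathcal{F}(z)$. In particular,
\begin{equation}\label{eq:subgradient}
(z-w)^Tv\le\Delta(w,z)\qquad\text{for all }v\in\mathcal{F}(z),\ w\in Z.
\end{equation}
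\end{itemize}

\begin{theorem}\label{thm:saddle}
For $z=(x,\lambda)\in Z$, the following are equivalent:
\begin{enumerate}
\item $z$ is an equilibrium of \eqref{eq:algorithm};
\item $z$ is a saddle point of $\Lt$;
\item $\lambda=\mathbf{1}\otimes\nu$, where $(x,\nu)$ is a saddle point of $\Lo$.
\end{enumerate}
In particular, $\Lt$ has a saddle point, and all its saddle points have primal part $x^*$.
\end{theorem}

\begin{IEEEproof}
1) $\Leftrightarrow$ 2): By parts 1) and 2) of Lemma \ref{lem:convex}, both statements say that $\mathcal{F}(z)$ meets $\mathcal{N}_Z(z)$.

For the other implications, let $\mu\in\R^{MN}_+$. Since $\phi$ counts each edge once, the triangle inequality along a path from $1$ to $i$ gives $\|\mu_i-\mu_1\|\le\phi(\mu)$. Also $\sum_i\|g_i(x_i)\|\le\sqrt NK_0$. Hence
\begin{equation}\label{eq:penalty}
\Lt(x,\mu)-\Lo(x,\mu_1)=\sum_{i=1}^N(\mu_i-\mu_1)^Tg_i(x_i)-K\phi(\mu)
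\le-(K-\sqrt NK_0)\phi(\mu).
\end{equation}

2) $\Rightarrow$ 3): We have $\Lt(x,\lambda)\ge\Lt(x,\mathbf{1}\otimes\lambda_1)=\Lo(x,\lambda_1)$. So \eqref{eq:penalty} gives $\phi(\lambda)=0$, that is, $\lambda=\mathbf{1}\otimes\lambda_1$. Now restrict the saddle inequality to test points $(y,\mathbf{1}\otimes\eta)$.

3) $\Rightarrow$ 2): By \eqref{eq:penalty}, $\Lt(x,\mu)\le\Lo(x,\mu_1)\le\Lo(y,\nu)=\Lt(y,\lambda)$ for all $(y,\mu)\in Z$.

The last assertion follows from Lemma \ref{lem:slater}.
\end{IEEEproof}

\subsection{Existence and Convergence}

Let $z(\cdot)$ solve \eqref{eq:algorithm}. For almost every $t$, part 1) of Lemma \ref{lem:convex} gives $v\in\mathcal{F}(z)$ with $v-\dot z\in\mathcal{N}_Z(z)$, so that $(z-w)^T\dot z\le(z-w)^Tv$ for all $w\in Z$. With \eqref{eq:subgradient}, this yields the basic inequality
\begin{equation}\label{eq:basic}
\frac{d}{dt}V_w(z(t))=(z(t)-w)^T\dot z(t)\le\Delta(w,z(t))
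\qquad\text{for all }w\in Z.
\end{equation}
Its discrete counterpart gives existence by the classical method of Euler polygons.

\begin{theorem}\label{thm:existence}
For each $z_0\in Z$, algorithm \eqref{eq:algorithm} has exactly one solution with $z(0)=z_0$.
\end{theorem}

\begin{IEEEproof}
Fix a saddle point $z^*$, and let $b>0$ bound $\mathcal{F}$ on the compact convex set $D\triangleq\{z\in Z\mid V_{z^*}(z)\le V_{z^*}(z_0)+1\}$. For $h>0$, let $z_{k+1}=P_Z(z_k+hv_k)$ with $v_k\in\mathcal{F}(z_k)$. If $z_k\in D$, then nonexpansiveness and \eqref{eq:subgradient} give $\|z_{k+1}-z_k\|\le hb$ and
\begin{equation}\label{eq:euler}
V_w(z_{k+1})\le V_w(z_k)+h\Delta(w,z_k)+\tfrac12h^2b^2
\qquad\text{for all }w\in Z.
\end{equation}
Since $\Delta(z^*,\cdot)\le0$, induction shows that $z_k\in D$ as long as $kh\le2/(hb^2)$. On any bounded time interval, the polygons with value $z_k$ at time $kh$ therefore lie in $D$ and are $b$-Lipschitz once $h$ is small. By the Arzel\`a--Ascoli theorem, they converge locally uniformly, along some sequence $h\to0$, to a Lipschitz curve $z:[0,+\infty)\to D$ with $z(0)=z_0$. Summing \eqref{eq:euler} and passing to the limit gives
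\[
V_w(z(t))-V_w(z(s))\le\int_s^t\Delta(w,z(\tau))\,d\tau
\qquad\text{for all }0\le s\le t,\ w\in Z.
\]
So \eqref{eq:basic} holds at each $t>0$ where $z(\cdot)$ is differentiable. At such a time, $w=z$ minimizes $\Delta(w,z)+w^T\dot z$ over $Z$, and part 2) of Lemma \ref{lem:convex} gives $v\in\mathcal{F}(z)$ with $v-\dot z\in\mathcal{N}_Z(z)$. The curve stays in $Z$, so $\pm\dot z\in\mathcal{T}_Z(z)$, and hence $\dot z^T(v-\dot z)=0$. By part 1) of that lemma, $\dot z=\Pi_Z(z,v)$.

For two solutions $z$ and $\zeta$, \eqref{eq:basic} gives $\frac{d}{dt}\frac12\|z-\zeta\|^2\le\Delta(\zeta,z)+\Delta(z,\zeta)=0$, which proves uniqueness.
\end{IEEEproof}

We turn to convergence. From here on, the dynamics enters only through \eqref{eq:basic}.

\begin{lemma}\label{lem:test}
Let $z(\cdot)$ be a bounded solution and let $w\in Z$. If $V_w(z(t))$ converges as $t\to+\infty$, then $\Delta(w,\bar z)\ge0$ for every cluster point $\bar z$.
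\end{lemma}

\begin{IEEEproof}
Suppose that $\Delta(w,\bar z)<0$. By continuity, there is $\varepsilon>0$ such that $\Delta(w,z)\le-\varepsilon$ for all $z\in Z$ with $V_{\bar z}(z)\le2\varepsilon$. By boundedness, there is $B>0$ such that $\Delta(\bar z,z(t))\le B$ for all $t$.

There are arbitrarily large times $s$ with $V_{\bar z}(z(s))\le\varepsilon$. For each of them, \eqref{eq:basic} with test point $\bar z$ gives $V_{\bar z}(z(t))\le2\varepsilon$ on $[s,s+\varepsilon/B]$. Then \eqref{eq:basic} with test point $w$ shows that $V_w(z(t))$ drops by at least $\varepsilon^2/B$ over this interval. This contradicts its convergence.
\end{IEEEproof}

\begin{theorem}\label{thm:convergence}
Every equilibrium of \eqref{eq:algorithm} is Lyapunov stable. For every solution, there is a saddle point $(x^*,\bar\lambda)$ of $\Lt$ such that
\[
\lim_{t\to+\infty}(x(t),\lambda(t))=(x^*,\bar\lambda).
\]
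\end{theorem}

\begin{IEEEproof}
By Theorem \ref{thm:saddle}, the equilibria are the saddle points, and one exists. Let $z^*=(x^*,\lambda^*)$ be any of them. Since $\Delta(z^*,\cdot)\le0$, \eqref{eq:basic} shows that $V_{z^*}(z(t))$ is nonincreasing. Thus $z^*$ is stable, $z(\cdot)$ is bounded, and $V_{z^*}(z(t))$ converges. Let $\bar z=(\bar x,\bar\lambda)$ be any cluster point.

First take $w=z^*$. Lemma \ref{lem:test} gives
\[
\Lt(\bar x,\lambda^*)\le\Lt(x^*,\bar\lambda)\le\Lt(x^*,\lambda^*).
\]
The strictly convex function $\Lt(\cdot,\lambda^*)$ has $x^*$ as its only minimizer on $\Omega$, so $\bar x=x^*$. As $\bar z$ was arbitrary, $x(t)\to x^*$.

Next take $w=(y,\lambda^*)$ with any $y\in\Omega$. Then
\[
V_w(z(t))=V_{z^*}(z(t))+\tfrac12\|x(t)-y\|^2-\tfrac12\|x(t)-x^*\|^2
\]
converges as well, and Lemma \ref{lem:test} gives
\[
\Lt(y,\bar\lambda)\ge\Lt(x^*,\lambda^*)\ge\Lt(x^*,\mu)
\qquad\text{for all }(y,\mu)\in Z.
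\]
So $\bar z$ is a saddle point. Consequently $V_{\bar z}(z(t))$ is nonincreasing. It tends to zero along a sequence, and hence $z(t)\to\bar z$.
\end{IEEEproof}

\begin{remark}
The argument compares with earlier ones as follows.
\begin{itemize}
\item An invariance proof produces a second trajectory inside the limit set, by continuous dependence or by compactness of solutions, and then analyzes that trajectory. Here only cluster points are needed. Existence, uniqueness, continuous dependence, maximal monotonicity and closedness of the graph of $\mathcal{F}$ play no role in the convergence proof.
\item No estimate of $\dot z$ is needed. Testing \eqref{eq:basic} at the cluster point itself supplies the time spent near that point, which replaces the uniform continuity required by Barbalat's lemma.
\item The general exact penalty theorem and the semistability lemma used in \cite{LZH} are replaced by \eqref{eq:penalty} and by the last two sentences of the proof.
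\end{itemize}
\end{remark}

The rate follows from the usual averaging argument (cf.\ \cite{NO,LZH}). Let $\hat z(t)=(\hat x(t),\hat\lambda(t))\triangleq\frac1t\int_0^tz(\tau)\,d\tau$.

\begin{theorem}\label{thm:rate}
For every solution and every saddle point $z^*$ of $\Lt$,
\[
|\Lt(\hat z(t))-\Lt(z^*)|\le\frac{2\|z(0)-z^*\|^2}{t}\qquad\text{for all }t>0.
\]
\end{theorem}

\begin{IEEEproof}
Put $R\triangleq\|z(0)-z^*\|$. Integrating \eqref{eq:basic} and applying Jensen's inequality to the concave function $\Delta(w,\cdot)$ gives $\Delta(\hat z,w)\le V_w(z(0))/t$. The right side is at most $2R^2/t$ if $\|w-z^*\|\le R$. The trajectory, and hence $\hat z$, stays within distance $R$ of $z^*$. We may therefore take $w=(x^*,\hat\lambda)$ and $w=(\hat x,\lambda^*)$, obtaining
\begin{align*}
\Lt(\hat z)-\Lt(z^*)&\le\Lt(\hat z)-\Lt(x^*,\hat\lambda)\le2R^2/t,\\
\Lt(z^*)-\Lt(\hat z)&\le\Lt(\hat x,\lambda^*)-\Lt(\hat z)\le2R^2/t,
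\end{align*}
as claimed.
\end{IEEEproof}

\section{Examples}

The first example shows why Lemma \ref{lem:test} is applied a second time. The other concerns the meaning of the algorithm.

\begin{example}\label{ex:gap}
Take two adjacent agents with $M=1$, $\Omega_i=[-1,1]$, $f_i(x_i)=\frac12(x_i-1)^2$, $g_i(x_i)=x_i$ and $K=3$. Assumption \ref{assum} holds, with $\sqrt NK_0=2$. The only saddle point $z^*$ has $x^*=(0,0)$ and $\lambda^*=(1,1)$. The function $W$ in the proof of \cite[Theorem 4.3]{LZH} is
\[
W(z)=-\Delta(z^*,z)=\tfrac12\|x\|^2+3|\lambda_1-\lambda_2|.
\]
It vanishes at $z_c=((0,0),(c,c))$ for every $c\ge0$, so its zeros are not all saddle points. The second family of test points removes the spurious zeros. Indeed, for $w=((s,s),\lambda^*)$,
\[
\Delta(w,z_c)=s^2+2(c-1)s,
\]
which is negative for some $s\in[-1,1]$ unless $c=1$.
\end{example}

\begin{example}
The condition $s_{ij}=-s_{ji}$ in \eqref{eq:local} comes from taking the subdifferential in the whole vector $\lambda$, as in the statement and proof of \cite[Theorem 4.3]{LZH}. It cannot be dropped. With the data of Example \ref{ex:gap}, the independent choices $s_{12}=s_{21}=\frac13$ would keep the state at the infeasible point $x=(1,1)$, $\lambda=(0,0)$ forever.
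\end{example}

\section{Conclusion}

The convergence theorem of \cite{LZH} has been proved under its original assumptions by inserting three kinds of test points into one inequality: a saddle point, that point with its primal part changed, and a cluster point. The same inequality has also given existence and uniqueness of solutions and the rate for time averages.

\end{document}
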